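# Adaptive BSTs with Predictions for Single-Source and All-to-All Requests: Tight Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary search tree (BST) that pays a fixed price $C$ for every restructuring must commit to one shape for many requests at a time. Shiran (2025) studied such trees for single-source and all-to-all requests, and proposed choosing their shapes with a learned sequence model. We determine how much such a model can achieve.

Suppose that the log-loss of the model is at most $\eta$ times the offline optimum, where $0<\eta\le\sqrt C$, and put $\xi=C\eta$. As $\xi\to\infty$, the best randomized competitive ratio, in the worst case over the number of keys and the model, is
$$(2+o(1))\sqrt{\xi/\log_2\xi}\qquad\text{and}\qquad(1+o(1))\min\{\xi/2,\ 2\log_2C+2\sqrt\xi\}$$
for single-source and all-to-all requests, respectively. For $1\ll\xi\le\log_2 C$, the second ratio is nearly the square of the first.

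The lower bounds hold even when the requests are drawn from the model itself and the model is a finite hidden Markov model. We place no limit on computation, and do not claim that the matching algorithms are efficient.

## 1 Introduction

Self-adjusting search trees change their shape to follow their workload. Splay trees do this for searches from the root [13], and SplayNet does it for communication between pairs of nodes [11]. In both, the price of a change is proportional to its size. Reconfigurable optical networks suggest a different rule, under which every change has the same price. Avin [1] gave a statically optimal BST under this rule.

Shiran [12] compared fixed-price BSTs with the dynamic offline optimum. For deterministic algorithms on $n$ keys, that paper gives competitive lower bounds of $\log_2 n/(2\log_2(C+2.2))$ for single-source requests and $\frac14\log_2n$ for all-to-all requests. It also proposes a framework in which a sequence model, such as a hidden Markov model or a Transformer, summarizes the past, a tree is built from the summary, and a timing rule decides when to install it. The framework is suggested for both kinds of request. How its competitive ratio depends on the accuracy of the model is left open.

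Earlier work on predictions for search trees does not answer this question. Blum, Chawla and Kalai [4] build trees from a predicted distribution of the next request when restructuring is free. Lin, Luo and Woodruff [8] and Chen, Cao, Stepin and Chen [5] use predicted frequencies or scores, and the latter bound the cost by a cross-entropy. Dinitz et al. [6] study a single search with a predicted distribution. None of these settings charges a fixed price per restructuring.

**In this work**, we find the limit of Shiran's framework, including the leading constants. We measure a model by its log-loss and, following Lykouris and Vassilvitskii [9], divide this error by the offline optimum. If the quotient is at most $\eta$, then $\xi=C\eta$ bounds the number of bits lost per $C$ units of optimal cost. The following results assume $0<\eta\le\sqrt C$ and $\xi\to\infty$, and take the worst case over $n$ and the model.

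- **Single-source lower bound.** In Section 3.2, we show that no randomized algorithm has a ratio below
$$(2-o(1))\sqrt{\xi/\log_2\xi}.$$

- **All-to-all lower bound.** In Section 3.3, we prove the larger bound
$$(1-o(1))\min\{\xi/2,\ 2\log_2C+2\sqrt\xi\}.$$
It grows linearly until $\xi\approx4\log_2C$, stays essentially flat while $\xi\ll\log_2^2C$, and then grows as a square root.

- **An accurate model that does not help.** Section 3.3 also gives all-to-all instances with $C=n^{1-o(1)}$ and $\eta=n^{-1+o(1)}$ on which every randomized algorithm has ratio at least $(2-o(1))\log_2n$. A balanced tree that never changes does as well. With the same parameters, single-source requests admit ratio $O(\sqrt{\log n/\log\log n})$.

- **Matching algorithms.** In Section 4, we attain both lower bounds, with no limit on computation. Deterministic algorithms come within a factor $2+o(1)$.

The two models differ in how well a tree can prepare for two possible futures. For searches from the root, averaging two weight functions costs one extra level. For pairs, two families of requests can cross so that each is cheap on its own, but no BST is cheap for both.

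## 2 Models & Definitions

Logarithms are to base 2, and $x_+=\max\{x,0\}$. The keys are $V=\{1,\dots,n\}$, and the restructuring cost is an integer $C\ge2$.

### 2.1 Single-source model

A request is a key $x\in V$. Its routing cost $c_T(x)$ in a BST $T$ is the depth of $x$, where the root has depth $0$.

An algorithm divides a request sequence $\sigma=(\sigma_t)_{t=1}^m$ into *stages* and uses one BST in each stage. It pays $C$ per stage, plus all routing costs. An online algorithm chooses the tree for $\sigma_t$ knowing only $\sigma_1,\dots,\sigma_{t-1}$. We write $\mathrm{OPT}$ for the least offline cost.

This is the model of [12], except that the first tree is chosen and paid for instead of prescribed. The change affects costs by an additive $O(n+C)$, and it ensures $\mathrm{OPT}\ge C$.

### 2.2 All-to-all model

A request is a pair of distinct keys. Its routing cost is the number of edges on the path between them. Stages are as above, so $\mathrm{OPT}\ge m+C$. Two pairs *cross* if they can be written as $\{a,c\}$ and $\{b,d\}$ with $a<b<c<d$.

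### 2.3 Predictions

A *predictor* $P$ assigns to every history a probability distribution for the next request. It therefore defines a distribution on infinite continuations of any history. Its *log-loss* on $\sigma$ is
$$\Lambda=\sum_{t=1}^m\lambda_t,\qquad \lambda_t=\log\frac1{P(\sigma_t\mid\sigma_1,\dots,\sigma_{t-1})}.$$
Online algorithms have unrestricted access to $P$.

### 2.4 Competitive Ratio

**Definition 2.1.** A randomized online algorithm has *ratio $\rho$ at error $\eta$* if there is a constant $a$ such that its expected cost is at most $\rho\cdot\mathrm{OPT}+a$ on every fixed sequence with $\Lambda\le\eta\cdot\mathrm{OPT}$. The constant may depend on everything except the sequence.

Let $R_1(C,\eta)$ be the infimum of the ratios achievable for every $n$ and every predictor in the single-source model. Define $R_2(C,\eta)$ in the same way for the all-to-all model.

**Theorem 2.2.** *Let $0<\eta\le\sqrt C$ and $\xi=C\eta$. As $\xi\to\infty$, uniformly in $C$ and $\eta$,*
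$$R_1(C,\eta)=(2+o(1))\sqrt{\frac{\xi}{\log\xi}},\qquad R_2(C,\eta)=(1+o(1))\min\Big\{\frac\xi2,\ 2\log C+2\sqrt\xi\Big\}.$$

The theorem follows from Lemmas 3.3, 3.5, 4.2, 4.3 and 4.6. From now on we assume its hypotheses and take $\xi$ sufficiently large. In particular,
$$C\ge\xi^{2/3}\qquad\text{and}\qquad\eta\le\xi^{1/3}.\tag{1}$$
Statements marked ⋆ are proved in the appendix.

## 3 Analysis of lower bounds

We use the averaging direction of Yao's principle. For arbitrarily large $m$, we draw $m$ requests from the predictor itself, so that:

- every outcome satisfies $\Lambda\le\eta\cdot\mathrm{OPT}$ and $\mathrm{OPT}\le\kappa m$;
- every online algorithm pays at least $(F-1)m$ in expectation.

Every achievable ratio is then at least $(F-1)/\kappa$. Unused keys can be added without affecting any estimate, so the restriction $C\le n$ of [12] can always be met.

### 3.1 A common request source

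Fix a target cost $F$, and call $(F-c_T(e))_+$ the *saving* of a tree $T$ on a request $e$. If no tree can save more than it costs to install, then restructuring cannot bring the average cost much below $F$.

**Lemma 3.1.⋆** *Let $\sigma$ be an infinite random request sequence, and let $M\ge C$ be an integer. Suppose that, given any history of positive probability, every BST has expected total saving at most $C$ on the next $M$ requests. Then every online algorithm pays at least $(F-1)m$ in expectation on the first $m$ requests.*

Our source has positive integer parameters $b,N,\gamma,B$, with $B\ge\gamma$. The keys are split into $N$ intervals, called *regions*. The requests come in *blocks* of length $b$, and block $i$ uses region $i\bmod N$.

A register holds $B$ bits, initially zero. Before each block, $\gamma$ fresh fair bits are shifted in and the $\gamma$ oldest bits are dropped. The register's content is the block's *label*. The label and the region determine the block, and the first request of the block will identify the label.

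The predictor is the true law of this source, which is a finite hidden Markov model. Each block contributes exactly $\gamma$ bits of log-loss. We always take $m$ to be a multiple of $Nb$, so
$$\Lambda=\gamma m/b.\tag{2}$$

**Lemma 3.2.⋆** *Let $Nb\ge C$, and let $\psi$ be a nonnegative function. Suppose that, for every BST, every region and every set of $2^k$ labels, a block whose label is uniform in that set has expected total saving at most $b\,\psi(k)$. If*
$$b\Big(\sum_{j\ge0}\psi(\gamma j)+(N+1)\psi(B)\Big)\le C,\tag{3}$$
*then every online algorithm pays at least $(F-1)m$ in expectation.*

### 3.2 Single-source model

**Lemma 3.3.** $R_1(C,\eta)\ge(2-o(1))\sqrt{\xi/\log\xi}$.

*Proof.* Each region has one key for each label, and a block requests the corresponding key $b$ times. Fix $\varepsilon\in(0,1)$, put $\ell=\frac12\log\xi$, and choose
$$\gamma=\lceil\sqrt\xi\rceil,\qquad b=\Big\lceil\frac{\gamma}{\eta\ell}\Big\rceil,\qquad N=\Big\lceil\frac Cb\Big\rceil,$$
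$$F=\big\lfloor(1-\varepsilon)\sqrt{\xi\log\xi}\big\rfloor,\qquad B=F+1+\lceil\log(N+1)\rceil.$$
By (1), $\gamma/(\eta\ell)\ge\xi^{1/6}/\ell\to\infty$. Hence
$$\frac b\gamma=\frac{1+o(1)}{\eta\ell}\qquad\text{and}\qquad\frac Cb=(1+o(1))\,\ell\sqrt\xi.\tag{4}$$

*Offline cost.* An offline algorithm can restructure every $N$ blocks and place the next $N$ keys at depth at most $\log N$ (Lemma A.1). Thus
$$\mathrm{OPT}\le(\log N+1)m=(1+o(1))\,\ell m.$$

We also need a lower bound on $\mathrm{OPT}$ to check the error condition. Any $Nb$ consecutive requests contain each key at most $b$ times, and a BST has fewer than $2^{d+1}$ keys of depth at most $d$. With target $F_0=\lceil\ell\rceil+1$, the total saving on these requests is therefore at most
$$b\sum_{d=0}^{F_0-1}2^{d+1}\le8b\sqrt\xi\le C.$$
Apply Lemma 3.1 to a single outcome, viewed as a deterministic source. For such a source the offline optimum is an online algorithm, so $\mathrm{OPT}\ge\ell m$. By (2), every outcome satisfies $\Lambda\le\eta\ell m\le\eta\cdot\mathrm{OPT}$.

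*Online cost.* If $x$ is uniform among $2^k$ keys, its expected saving with target $F$ is
$$\sum_{d=0}^{F-1}\Pr[c_T(x)\le d]\le\psi(k):=\sum_{d=0}^{F-1}\min\{1,2^{d+1-k}\}.$$
We have $\psi(k)\le F-k+2$ for $k\le F$, and $\psi(k)\le2^{F+1-k}$ for $k>F$. So $(N+1)\psi(B)\le1$, and by (4) the left side of (3) is at most
$$b\Big(\frac{F^2}{2\gamma}+3F+5\Big)=\big((1-\varepsilon)^2+o(1)\big)C\le C.$$
Lemma 3.2 gives $R_1\ge(F-1)/((1+o(1))\ell)$. Letting $\varepsilon\to0$ proves the claim. ∎

### 3.3 All-to-all model

Now each region consists of $2^{B+1}$ intervals of $b$ keys,
$$A_1<\dots<A_{2^B}<A'_1<\dots<A'_{2^B}.$$
The *family* of label $x$ pairs the $i$-th smallest key of $A_x$ with the $i$-th largest key of $A'_x$, for $i=1,\dots,b$. A block requests the pairs of its family in this order. Each request identifies its region, label and position, so this source is a first-order Markov chain.

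Pairs in one family are nested, while pairs from different families of a region always cross. Consequently, a tree that serves even one pair cheaply is expensive for most pairs of the other families.

**Lemma 3.4.⋆** *Let $F\ge1$ be an integer and $G=\big(F-2\log\frac b{2F}\big)_+$. In any BST, a pair chosen uniformly from $2^k$ families of one region has expected saving at most*
$$\psi(k)=F2^{-k}+(G-2k)_++3\cdot2^{-(k-G/2)_+}.$$

**Lemma 3.5.** $R_2(C,\eta)\ge(1-o(1))\Phi$, *where* $\Phi=\min\{\xi/2,\ 2\log C+2\sqrt\xi\}$.

*Proof.* Fix $\varepsilon\in(0,1)$ and choose
$$\gamma=\lceil\eta\log\xi\rceil,\qquad b=\lceil\gamma/\eta\rceil,\qquad N=\Big\lceil\frac C{\varepsilon b}\Big\rceil,\qquad F=\lfloor(1-\varepsilon)\Phi\rfloor.$$
With $G$ as in Lemma 3.4, put $B=\gamma+\lceil G/2+\log((F+3)(N+1))\rceil$. Since $\gamma/\eta\ge\log\xi$, we have $b/\gamma=(1+o(1))C/\xi$.

*Offline cost.* Any $N$ consecutive blocks lie in different regions, so they form a matching without crossings. By Shiran's Lemma A.2, one BST serves each of their requests at cost 1. Hence $m\le\mathrm{OPT}\le(1+\varepsilon)m$. By (2), $\Lambda\le\eta m\le\eta\cdot\mathrm{OPT}$.

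*Online cost.* The choice of $B$ gives $(N+1)\psi(B)\le1$. Summing the three terms of $\psi$ separately,
$$\sum_{j\ge0}\psi(\gamma j)\le2F+\Big(\frac{G^2}{4\gamma}+G\Big)+3\Big(\frac G2+3\Big).$$
The left side of (3) is therefore at most $(1+o(1))CZ/\xi$, where
$$Z=2\gamma F+\frac{G^2}4+\gamma(3G+10).$$
It suffices to show that $Z\le(1-\varepsilon+o(1))\xi$. Because $b\ge C/\xi$ and $2F\le\xi$,
$$G\le(F-2\log C+4\log\xi)_+.\tag{5}$$

*Case 1: $\xi\le(\log C)^{3/2}$.* Here $\eta\log\xi\to0$, so $\gamma=1$. Also $F\le(1-\varepsilon)(2\log C+2\sqrt\xi)$ and $\sqrt\xi=o(\log C)$, so (5) gives $G=0$. Thus $Z=2F+10\le(1-\varepsilon)\xi+10$.

*Case 2: $\xi>(\log C)^{3/2}$.* By (5), $G\le2(1-\varepsilon)\sqrt\xi+4\log\xi$. Hence $G^2/4\le((1-\varepsilon)^2+o(1))\xi$. The other terms of $Z$ total
$$O\big((1+\eta\log\xi)(\log C+\sqrt\xi)\big).$$
This is $o(\xi)$, since $\log C<\xi^{2/3}$ and, by (1), $\eta\sqrt\xi\le\xi^{5/6}$ and $\eta\log C=\xi(\log C)/C=O(\xi^{1/3}\log\xi)$.

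In both cases Lemma 3.2 gives $R_2\ge(F-1)/(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

**Corollary 3.6.** *Let $n=C\lceil\log^3C\rceil$ and $\eta=4(\log C)/C$, with $C\to\infty$. In the all-to-all model on $n$ keys, there is a first-order Markov predictor for which every randomized algorithm has ratio at least $(2-o(1))\log n$ at error $\eta$. A fixed balanced tree has ratio at most $2\log n$.*

*Proof.* We have $\xi=4\log C$ and $\Phi=2\log C=(2-o(1))\log n$, and Case 1 applies. For fixed $\varepsilon$, we have $Nb=O(C)$ and $2^B=O(\log^2C)$. The construction thus uses $2^{B+1}Nb=O(C\log^2C)$ keys, which is at most $n$. Let $\varepsilon$ tend to zero slowly. Finally, every distance in a balanced tree is at most $2\log n$. ∎

## 4 Analysis of online algorithms

We give one algorithm for the single-source model and one for each term of the all-to-all minimum. All three satisfy Definition 2.1 with $a=0$.

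### 4.1 Forecasts and timing

At the start of a stage, our algorithms weight each key by its expected number of upcoming requests under $P$, given the history. Let $s_t$ be the log-loss accumulated in the current stage, up to and including request $t$. At the start of the stage, $P$ gave probability $2^{-s_t}$ to the requests seen since then. We repeatedly use the following consequence:

> (F) If the requests of the stage up to time $t$ force a nonnegative count to be at least $i$, then its predicted expectation at the start of the stage was at least $i\,2^{-s_t}$.

A surprising request can raise the cost of every later request in its stage. Random timing halves this effect.

**Lemma 4.1.⋆** *Suppose some requests are marked by a rule depending only on $\sigma$, and number them consecutively. Choose $\theta$ uniformly modulo $w$. If a new stage starts after every marked request whose number is congruent to $\theta$, and possibly at other times, then*
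$$\mathbb E\sum_{t\text{ marked}}s_t\le\frac{w+1}2\,\Lambda.$$

### 4.2 Single-source model

Algorithm 1 handles frequently repeated keys by counting, and uses the predictor for the remaining requests. The offline optimum turns out to pay about $\frac12\log\xi$ for each of those. The rule for the root resembles the counter algorithms for page migration of Black and Sleator [2].

> **Algorithm 1.** Let $w=\lceil2C/\sqrt{\xi\log\xi}\rceil$ and $D=\lceil C/\sqrt\xi\rceil$. Choose $\theta$ uniformly modulo $w$.
>
> 1. Maintain a root $r$, initially key 1. A *round* ends after $C$ requests for keys other than $r$. The most frequent key among these $C$ requests then becomes $r$.
> 2. In each round, mark the first $D$ requests for each key other than $r$. After its $D$-th request, a key is *heavy* until the round ends.
> 3. Start a new stage after each marked request whose number is congruent to $\theta$, whenever a key becomes heavy, and whenever a round ends.
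> 4. At the start of a stage, let $p(x)$ be $1/w$ times the predicted expected number of requests for $x$ among the next $w$ marked requests. Put $r$ at the root. Build its two subtrees by Lemma A.1, with weights $\frac12p(x)+\frac D{2C}\mathbf 1[x\text{ is heavy}]$.

Rounds, marks and heavy keys depend only on $\sigma$. At most $C/D\le\sqrt\xi$ keys are heavy at once, so the weights sum to at most 1.

**Lemma 4.2.** *Algorithm 1 has ratio at most $(2+o(1))\sqrt{\xi/\log\xi}$ at error $\eta$.*

*Proof.* Fix an optimal offline solution. It has at most $\mathrm{OPT}/C$ stages.

*Rounds.* The optimum pays at least $C/2$ during any two consecutive complete rounds. This is clear if it restructures inside them. Otherwise, let $r^*$ be its root. If at least half of the $C$ requests counted in the first round differ from $r^*$, it pays $C/2$ there. If not, $r^*$ becomes our root, and the optimum pays at least $C$ in the second round.

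There are thus at most $4\,\mathrm{OPT}/C+2\le6\,\mathrm{OPT}/C$ rounds. In particular, at most $6\,\mathrm{OPT}$ requests are for a key other than our current root.

*Marked requests.* Let $m^*$ be their number, and put $F=\lfloor\frac12\log\xi-2\log\log\xi\rfloor$. Cutting the offline stages at the ends of rounds gives at most $7\,\mathrm{OPT}/C$ pieces. In each piece, at most $D2^F$ marked requests have offline depth below $F$. Since $D2^F/C\le2/\log^2\xi$,
$$m^*\le\frac{\mathrm{OPT}}F+\frac{14\,\mathrm{OPT}}{\log^2\xi}=(2+o(1))\frac{\mathrm{OPT}}{\log\xi}.$$

*Stages.* Our number of stages satisfies $K\le m^*/w+m^*/D+6\,\mathrm{OPT}/C+2$. Therefore
$$CK\le m^*\Big(\tfrac12\sqrt{\xi\log\xi}+\sqrt\xi\Big)+8\,\mathrm{OPT}\le(1+o(1))\sqrt{\xi/\log\xi}\cdot\mathrm{OPT}.\tag{6}$$

*Routing.* Requests for $r$ are free. Any other unmarked request is for a key that was heavy at the start of the stage, so it costs at most $2+\frac12\log\xi$.

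A stage has at most $w$ marked requests. If request $t$ is the $i_t$-th marked request for its key in the stage, then by (F) it costs at most
$$2+s_t+\log(w/i_t).$$

To sum the last term, cut time into at most $K+\mathrm{OPT}/C$ pieces in which neither algorithm starts a new stage. In one piece, let $\delta(x)$ be the offline depth of $x$, and put $a_x=w4^{-\delta(x)}$. Then
$$\log(w/i)\le2\delta(x)+\big(\log(a_x/i)\big)_+,$$
and
$$\sum_{i\ge1}\big(\log(a_x/i)\big)_+\le\int_0^{a_x}\log(a_x/z)\,dz=a_x\log e.$$
The values $i_t$ for a fixed key are distinct within the piece, and $\sum_xa_x\le w\sum_{d\ge0}2^d4^{-d}=2w$. So the piece contributes at most twice its offline routing cost, plus $3w$. As $w\le C$,
$$\sum_{t\text{ marked}}\log(w/i_t)\le5\,\mathrm{OPT}+3wK.$$

*Total.* By Lemma 4.1, the expected cost is at most
$$(C+3w)\,\mathbb E K+\frac{w+1}2\Lambda+O(\log\xi)\cdot\mathrm{OPT}.$$
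We have $w=o(C)$, and $w\to\infty$ by (1). By (6) and $\Lambda\le\eta\cdot\mathrm{OPT}$, each of the first two terms is at most $(1+o(1))\sqrt{\xi/\log\xi}\cdot\mathrm{OPT}$. ∎

### 4.3 All-to-all model

Throughout this subsection, $w=\lceil C/\sqrt\xi\rceil$. Note that $w=o(C)$. The first algorithm routes each pair as two searches from the root, as the offline algorithm of [12] does.

> **Algorithm 2.** Mark every request and start stages as in Lemma 4.1. At the start of a stage, weight each key by its predicted expected share of the $2w$ endpoints of the next $w$ requests. Build the tree by Lemma A.1.

**Lemma 4.3.** *Algorithm 2 has ratio at most $2\log C+(2+o(1))\sqrt\xi$ at error $\eta$.*

*Proof.* By (F), both endpoints of request $t$ have depth at most $\log(2w)+s_t$. There are at most $m/w+2$ stages. By Lemma 4.1, the expected cost is at most
$$C(m/w+2)+2m\log(2w)+(w+1)\Lambda\le\big(2\log C+2\sqrt\xi+2\eta+4\big)\,\mathrm{OPT}.$$
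By (1), $\eta=o(\sqrt\xi)$. ∎

For small $\xi$, it is better to commit to one possible future. We need two lemmas. The first is a pointwise form of the Hellman–Raviv bound [7], which says that the least probability of guessing wrongly is at most half the entropy.

**Lemma 4.4.⋆** *For every distribution $p$ on requests, there is a random guess that differs from each request $e$ with probability at most $\frac12\log(1/p(e))$.*

**Lemma 4.5.⋆** *Let $S$ be a BST, let $U$ be a nonempty set of keys, and let $p$ be nonnegative weights of total at most 1. There is a BST in which distances between keys of $U$ are no larger than in $S$, and every key $x$ has depth at most $2|U|+\log(1/p(x))$.*

> **Algorithm 3.** For every history, independently fix a guess for the next request using Lemma 4.4. At the start of a stage:
>
> 1. Extend the history repeatedly by these guesses, obtaining $\pi_1,\pi_2,\dots$.
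> 2. Find the largest $k$ such that some BST $S$ routes $\pi_1,\dots,\pi_k$ at total cost at most $w$. Note that $1\le k\le w$.
> 3. Apply Lemma 4.5 to $S$ and the endpoints of these $k$ pairs. Weight each key by its predicted expected share of the endpoints of the next $w+1$ requests.
> 4. Use the resulting tree until a request has been guessed wrongly or $k+1$ requests have been served.

**Lemma 4.6.** *Algorithm 3 has ratio at most $(1+o(1))\,\xi/2$ at error $\eta$.*

*Proof.* Consider a stage with total log-loss $s$. Its requests before the last one form a prefix of $\pi_1,\dots,\pi_k$, so together they cost at most $w$. By (F) and Lemma 4.5, each endpoint of the last request has depth at most
$$4w+\log(2w+2)+s\le6w+s.$$
The stage therefore costs at most $C+13w+2s$.

By Lemma 4.4, the expected number of wrong guesses is at most $\Lambda/2$. A completed stage without a wrong guess consists of $\pi_1,\dots,\pi_{k+1}$. By the maximality of $k$, the optimum either restructures inside this stage or pays more than $w$ for routing in it. There are at most $\mathrm{OPT}/w$ such stages.

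Allowing for one incomplete stage, the expected cost is at most
$$(C+13w)\Big(\frac\Lambda2+\frac{\mathrm{OPT}}w+1\Big)+2\Lambda\le(1+o(1))\Big(\frac\xi2+\sqrt\xi+1+2\eta\Big)\mathrm{OPT}.$$
By (1), this is $(1+o(1))(\xi/2)\,\mathrm{OPT}$. ∎

This completes the proof of Theorem 2.2.

### 4.4 Deterministic algorithms and unknown error

With a fixed offset $\theta$, the bound of Lemma 4.1 becomes $w\Lambda$. If the guess is always a most likely request, each wrong guess has $\lambda_t\ge1$, so there are at most $\Lambda$ of them. These substitutions make all three algorithms deterministic and at most double their bounds. Theorem 2.2 therefore also determines the deterministic ratios within a factor $2+o(1)$.

The algorithms depend on $\eta$ only through the integers $w,D\in\{1,\dots,C\}$. We can simulate all choices and combine them by Lemma A.3. For every $\delta>0$, this gives one randomized algorithm per model that does not know $\eta$ and attains the upper bounds within a factor $1+\delta$. Its additive constant depends on $n$, $C$ and $\delta$.

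## 5 Conclusion

For $\eta\le\sqrt C$ and $C\eta\to\infty$, we determined the best randomized competitive ratio that a sequence model can guarantee for BSTs with a fixed restructuring cost. No choice of summary, tree construction or timing rule in the framework of [12] can beat these bounds. They also show that the single-source guarantee does not carry over to all-to-all requests.

Three questions remain: the leading constants for deterministic algorithms, the exact trade-off when $n$ is too small to contain our constructions, and whether the bounds can be attained efficiently from samples of the predictor.

## A Appendix

### Omitted Proofs

*Proof of Lemma 3.1.* Fix the algorithm's random bits. Force a new stage after requests $M,2M,\dots$, without altering which trees are used. This adds at most $Cm/M\le m$ to the cost, and now every stage has at most $M$ requests.

Suppose a stage with tree $T$ starts after time $t$. Its cost, minus $F$ times its length, is at least
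$$C-\sum_{j=1}^M\big(F-c_T(\sigma_{t+j})\big)_+.$$
The history up to time $t$ determines both $T$ and whether a stage starts. Given that history, the displayed quantity has nonnegative expectation. Summing over $t<m$ shows that the modified algorithm pays at least $Fm$ in expectation. ∎

*Proof of Lemma 3.2.* Condition on the first $t$ requests, and let $i=\lceil t/b\rceil$. Since $B\ge\gamma$, this history is equivalent to the first $\gamma i$ random bits. For $j\ge0$, the label of block $i+j$ is then uniform on a set of $2^{\min\{B,\gamma j\}}$ labels.

The next $M=Nb$ requests lie in blocks $i,\dots,i+N$. Savings are nonnegative, so their expected total is at most $b\sum_{j=0}^N\psi(\min\{B,\gamma j\})$. This is at most $C$ by (3). Apply Lemma 3.1. ∎

*Proof of Lemma 3.4.* We first show that the paths of crossing pairs meet. Let $u<u'<v<v'$, and let $y$ be the lowest common ancestor of $u'$ and $v$, so that $u'\le y\le v$. The subtree rooted at the lowest common ancestor of $u$ and $v$ contains all of $[u,v]$, and hence contains $y$. Since $y$ is an ancestor of $v$, it lies on the path from $u$ to $v$. Symmetrically, it lies on the path from $u'$ to $v'$.

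Among the $2^kb$ pairs, choose one with a shortest path $Q$. If its length is at least $F$, there is no saving. Otherwise, $Q$ has at most $F$ vertices, and each has at most two neighbours outside $Q$. So at most $F2^{r+1}$ keys are within distance $r$ of $Q$.

Every pair from a family other than that of $Q$ has a path meeting $Q$. If this path has length at most $d$, one of its endpoints is within distance $d/2$ of $Q$. The pairs have disjoint endpoints, so there are at most $F2^{d/2+1}$ such pairs. For a uniform pair $e$, using $2F/b\le2^{(G-F)/2}$, we get
$$\Pr[c_T(e)\le d]\le2^{-k}+\min\big\{1,\ 2^{(d-F+G-2k)/2}\big\}.$$
Sum over $d=0,\dots,F-1$. The expected saving is at most
$$F2^{-k}+\int_0^\infty\min\big\{1,2^{(G-2k-z)/2}\big\}\,dz=F2^{-k}+(G-2k)_++\frac2{\ln2}\,2^{-(k-G/2)_+},$$
and $2/\ln2<3$. ∎

*Proof of Lemma 4.1.* Fix a time $u$, and let $j$ be the number of the first marked request at or after $u$. If there is none, $\lambda_u$ does not enter the sum. Otherwise, it enters at most once for each integer from $j$ through the first integer $j'\ge j$ congruent to $\theta$. The count $j'-j+1$ is uniform on $\{1,\dots,w\}$. ∎

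*Proof of Lemma 4.4.* It suffices to guess each $e$ with probability at least $\big(1+\frac12\log p(e)\big)_+$. Suppose exactly $r\ge1$ of these numbers are positive. By concavity of the logarithm, their sum is at most $r(1-\frac12\log r)$. This is at most 1 for every positive integer $r$, so such a guess exists. ∎

*Proof of Lemma 4.5.* Let $U'$ be the closure of $U$ under lowest common ancestors in $S$, so that $|U'|<2|U|$. Link each key of $U'$ to its nearest proper ancestor in $U'$. By closure, there is one root, and each key has at most one child on each side. This is a BST on $U'$. Its paths are obtained from paths of $S$ by skipping vertices, so distances do not increase.

Each maximal interval of the remaining keys corresponds to an empty child position, at depth at most $|U'|$. Attach there the tree of Lemma A.1 for that interval. ∎

### Background Results from Prior Work

**Lemma A.1** (weight balancing; see Mehlhorn [10]). *For any set of keys with nonnegative weights $p$ of total at most 1, there is a BST in which each key $x$ has depth at most $\log(1/p(x))$.*

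*Proof.* Choose a root with at most half of the total weight on each side, and recurse. A subtree rooted at depth $d$ has weight at most $2^{-d}$. ∎

**Lemma A.2** (Shiran [12, Lemma 4.4]). *For any matching on $V$ without crossing pairs, there is a BST in which the two keys of every pair are adjacent.*

*Proof.* Make the smallest key the root. If it is unmatched, recurse on the other keys. Otherwise, make its partner its right child, and recurse on the remaining keys on each side of the partner. No pair joins the two sides. ∎

**Lemma A.3** (experts with switching costs; see Blum and Burch [3]). *Given $J$ online algorithms and $0<\delta\le\frac12$, there is a randomized online algorithm whose expected cost is at most $1+O(\delta)$ times the least of their expected costs, plus $O((n+C)\log(2J)/\delta)$.*

*Proof.* Fix the random bits of the given algorithms. Each pays at most $L=n+C$ per request, including any restructuring before it. Keep one weight per algorithm, and multiply it by $1-\delta c/L$ whenever that algorithm pays $c$. Follow an algorithm sampled in proportion to these weights. By the standard multiplicative-weights bound, the expected cost of the followed algorithms is at most $1+\delta$ times the least cost, plus $L\ln J/\delta$.

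Consecutive distributions differ in total variation by at most $\delta/L$ times the expected cost of the step. Couple them optimally. Each change of algorithm costs at most $C\le L$, so the changes increase the total by a factor of at most $1+\delta$. Finally, average over the fixed random bits. ∎
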